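# Finite termination of a nonmonotone projected gradient method for multiobjective problems with many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the nonmonotone projected gradient method of Fazzio and Schuverdt stops at an exact solution. Consider an unconstrained problem in $n$ variables with $r$ strongly convex $C^2$ objectives that have Lipschitz gradients. If the Jacobian has rank $n$ on the Pareto set and the line search has enough memory, a fixed schedule of short and long steplengths makes the method stop at a Pareto optimum from every starting point. The rank condition holds after almost every linear perturbation when $r\ge 2n$, and generic termination from every point can fail when $r<2n$. For $n\ge2$, condition number $\kappa>2$ and a small Armijo constant, the memory required is about $\kappa/4$, and we determine it to within $1/4$. With less memory, and in particular with the monotone line search, there is an open set of quadratic problems and starting points on which no choice of steplengths terminates. For large $\kappa$, a constant steplength fails with any memory. A local version covers nonconvex objectives and polyhedral constraints, under second-order and strict complementarity conditions.

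**Keywords** Multiobjective optimization · Projected gradient methods · Nonmonotone line search · Finite termination

## 1 Introduction

We study the problem

$$\text{Minimize } F(x)\ \text{ subject to } x\in C, \tag{1}$$

where $F=(F_1,\dots,F_r):\mathbb R^n\to\mathbb R^r$ is smooth and $C$ is closed and convex. A feasible $x^*$ is a Pareto optimum if no feasible $x$ satisfies $F(x)\le F(x^*)$ with $F(x)\ne F(x^*)$. It is stationary if no feasible $x$ satisfies $JF(x^*)(x-x^*)<0$.

Fazzio and Schuverdt [5] added two ingredients to the projected gradient method of Graña Drummond and Iusem [8]: a variable steplength $\beta_k$, and the averaged nonmonotone line search of Zhang and Hager [18]. Their algorithm stops only at an exactly stationary point, and their analysis sets this event aside. For a smooth scalar problem the event is an accident. When $r>n$, however, the Pareto set may have interior points (see [6] for its structure), so an iterate has room to land in it. We ask whether the algorithm does land there, and whether the two ingredients matter.

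To describe the answer, let $C=\mathbb R^n$, $\mu I\preceq\nabla^2F_i\preceq LI$ and $\kappa=L/\mu$. Let $\sigma$ be the Armijo constant. For a constant averaging parameter $\eta$, we call $M=1/(1-\eta)$ the *memory*, so that the monotone search has $M=1$.

- Suppose that $JF$ has rank $n$ on the Pareto set, a condition that is generic for $r\ge2n$. With enough memory, a fixed schedule using two steplengths makes the algorithm stop from every starting point. For $\sigma\le1/(\kappa+1)$ it suffices that $M>(\kappa+1)^2/(4\kappa)$ (Theorem 2).
- Let $n\ge2$, $r\ge3$ and $\kappa>2$. If $M<\kappa^2/(4(\kappa-1))$, there is an open set of quadratic problems and starting points on which no steplength rule stops. The two bounds on $M$ differ by less than $1/4$. For large $\kappa$, constant steplengths fail for every $M$ (Theorem 3).
- The number $2n$ cannot be lowered in the generic statement. For $r\le n$ and almost every pair of steplengths, almost every run is infinite (Theorem 4).

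Thus, for ill-conditioned problems, the two ingredients of [5] together give exact termination, and neither does so alone. The positive result follows from a local one that allows constraints and nonconvex objectives (Theorem 1).

Averaged line searches for multiobjective problems were also studied in [12]. Complexity bounds covering the method of [5] appear in [15], and linear convergence under strong convexity in [19]; see [16] for a monotone method. These results concern approximate solutions. The classical sources of finite termination are sharpness of the solution set [1, 2] and identification of active constraints [3]. In our unconstrained setting there are no constraints to identify, and the gap $\max_y\min_i\{F_i(x)-F_i(y)\}$ grows only quadratically with the distance to the Pareto set.

The closest idea we know comes from linear inequalities. Motzkin and Schoenberg [13] and Goffin [7] showed that sufficient overrelaxation reaches a full-dimensional polyhedron in finitely many steps. Here the target is curved and known only implicitly, and a line search must accept each overshoot. Occasional long steps have been used to improve scalar rates [9], and the effect of unequal curvatures on the multiobjective Armijo rule was observed in [4]. We know of no earlier finite termination theorem for multiobjective gradient methods on smooth strongly convex unconstrained problems.

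Section 2 describes the method and the schedule. Section 3 proves the local theorem. Section 4 treats strongly convex problems and the necessity of the hypotheses, and Section 5 concludes.

**Notation** Norms are Euclidean, and vector inequalities are componentwise. We write $\mathbf 1$ for the vector of ones, $\Delta$ for the unit simplex of $\mathbb R^r$, and $F_w=\sum_iw_iF_i$. The projection onto $C$ is $P_C$, the normal cone is $N_C(x)$, and ri means relative interior. A *multiplier* of $x\in C$ is a vector $w\in\Delta$ with $-\nabla F_w(x)\in N_C(x)$. A point is stationary exactly when it has a multiplier. The letters $c,c_1$ denote positive constants independent of the iteration, and $c$ may change from line to line.

## 2 The method with short and long steplengths

Throughout, $0<\mu<L$, the map $F$ is of class $C^2$, and $\|\nabla^2F_i(x)\|\le L$ for all $x$ and $i$.

### 2.1 The algorithm

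The following is the algorithm of [5], without modification.

**Algorithm 2.1.** Fix $\sigma\in(0,1)$, $0<\beta_{\min}<\beta_{\max}$, $0\le\eta_{\min}\le\eta_{\max}\le1$ and $x^0\in C$. Put $C^0=F(x^0)$ and $Q_0=1$. For $k=0,1,\dots$:

1. Choose $\beta_k\in[\beta_{\min},\beta_{\max}]$ and compute
$$v^k=\operatorname*{argmin}_{v\in C-x^k}\ \beta_k\max_i\nabla F_i(x^k)^Tv+\tfrac12\|v\|^2. \tag{2}$$
2. If $v^k=0$, that is, if $x^k$ is stationary, stop.
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
$$F(x^k+\alpha v^k)\le C^k+\sigma\alpha JF(x^k)v^k. \tag{3}$$
4. Put $x^{k+1}=x^k+\alpha_kv^k$, choose $\eta_k\in[\eta_{\min},\eta_{\max}]$, and set
$$Q_{k+1}=\eta_kQ_k+1,\qquad C^{k+1}=\frac{\eta_kQ_kC^k+F(x^{k+1})}{Q_{k+1}}. \tag{4}$$

We write $t_k=\alpha_k\beta_k$. From [5] we take the inequalities $F(x^k)\le C^k$ and $C^{k+1}\le C^k$, and the existence of $w^k\in\Delta$ with

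$$x^k+v^k=P_C\big(x^k-\beta_k\nabla F_{w^k}(x^k)\big). \tag{5}$$

By (4),

$$C^{k+1}-F(x^{k+1})=\Big(1-\frac1{Q_{k+1}}\Big)\big(C^k-F(x^{k+1})\big)=(Q_{k+1}-1)(C^k-C^{k+1}). \tag{6}$$

If $\eta_{\max}<1$, then $Q_k\le\bar Q:=1/(1-\eta_{\max})$. In all cases $1-1/Q_{k+1}\le\eta_{\max}$.

**Lemma 1**

(a) *If $\alpha\beta_k\le2(1-\sigma)/L$, then for each $i$,*
$$F_i(x^k+\alpha v^k)\le F_i(x^k)+\sigma\alpha\nabla F_i(x^k)^Tv^k .$$
*In particular, $t_k$ is bounded away from zero.*

(b) *If $\eta_{\max}<1$, then $\|v^k\|^2\le c\,(C_i^k-C_i^{k+1})$ for each $i$, and $0\le C^k-F(x^k)\le\bar Q(C^{k-1}-C^k)$ for $k\ge1$.*

*Proof* Comparing $v^k$ in (2) with $\tau v^k$ as $\tau\uparrow1$ gives $\nabla F_i(x^k)^Tv^k\le-\|v^k\|^2/\beta_k$. Hence

$$F_i(x^k+\alpha v^k)\le F_i(x^k)+\alpha(1-L\alpha\beta_k/2)\nabla F_i(x^k)^Tv^k,$$

which proves (a). By (3) and (4),

$$C_i^k-C_i^{k+1}=\frac{C_i^k-F_i(x^{k+1})}{Q_{k+1}}\ge\frac{\sigma t_k\|v^k\|^2}{\bar Q\beta_{\max}^2}.$$

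Together with (6), this proves (b). ∎

Let $g(x)$ be the point of least norm in the convex hull of $\nabla F_1(x),\dots,\nabla F_r(x)$. The map $g$ is continuous. Within that hull, $g(x)$ is characterized by

$$\nabla F_i(x)^Tg(x)\ge\|g(x)\|^2\quad\text{for all } i. \tag{7}$$

When $C=\mathbb R^n$ we have $x^{k+1}=x^k-t_kg_k$, where $g_k:=g(x^k)=\nabla F_{w^k}(x^k)$.

**Lemma 2** *Let $C=\mathbb R^n$ and suppose that $0$ is stationary. Put $A=JF(0)$ and $K=\{u:Au\ge0\}$. Then, for all $x$,*

$$\|g(x)\|\le L\|x\|,\qquad Ag(x)\ge-L^2\|x\|^2\mathbf 1,\qquad \operatorname{dist}(g(x),K)\le c\|x\|^2 .$$

*Proof* For a multiplier $w$ of $0$ we have $\|g(x)\|\le\|\nabla F_w(x)\|\le L\|x\|$. By (7), $\nabla F_i(0)^Tg(x)\ge-L\|x\|\|g(x)\|$. The last claim follows from Hoffman's bound [11], which states that $\operatorname{dist}(u,K)\le c\max_i\max\{-(Au)_i,0\}$ with $c$ depending only on $A$. ∎

### 2.2 The schedule

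Write $a=\beta_{\min}$, $b=\beta_{\max}$, $q=1-a\mu$ and $\Lambda=1+bL$. An iteration is *short* if $\beta_k=a$ and *long* if $\beta_k=b$.

**Assumption S.** The parameters satisfy

$$a\le\min\Big\{\frac{2(1-\sigma)}L,\frac2{L+\mu}\Big\},\qquad b>\frac2\mu,\qquad q^2<\eta_{\min}\le\eta_{\max}<1 .$$

The iterations are grouped into cycles $m=1,2,\dots$. Cycle $m$ consists of $N_m\ge1$ short iterations followed by $m$ long ones, and $N_m/m\to\infty$.

For instance, one may take $N_m=m^2$. Let $k_m$ be the first index of cycle $m$, and let $\ell(k)$ be the number of long iterations before $k$. Then $\ell(k)=o(k)$. By Lemma 1(a), short iterations have $\alpha_k=1$.

The next lemma shows that the slack $C^k-F(x^k)$ left by the short iterations pays for the long ones.

**Lemma 3** *Let $C=\mathbb R^n$, let Assumption S hold, and let $0<\rho<\sqrt{\eta_{\min}}$. There is a number $\nu$, depending only on $\rho,\mu,L,\sigma,a,b,\eta_{\min},\eta_{\max}$, with the following property. Let $k$ be a long iteration of a cycle $m$ with $N_m\ge\nu m$. If*

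$$\|g_j\|\le(2L/\mu)\Lambda^m\rho^{N_m}\|g_{k_m}\| \tag{8}$$

*for all long iterations $j\le k$ of that cycle, then $\alpha_k=1$.*

*Proof* Put $D^j=Q_j(C^j-F(x^j))\ge0$ and $S_j=\min_iD^j_i$. By (4),

$$D^{j+1}=\eta_j\big(D^j+Q_j(F(x^j)-F(x^{j+1}))\big).$$

At a short iteration, Lemma 1(a) and (7) give $S_{j+1}\ge\eta_{\min}(S_j+\sigma a\|g_j\|^2)$. Therefore

$$S_{k_m+N_m}\ge\sigma a\,\eta_{\min}^{N_m}\|g_{k_m}\|^2 .$$

At a long iteration,

$$F(x^j-bg_j)\le F(x^j)-\sigma bJF(x^j)g_j+\tfrac12Lb^2\|g_j\|^2\mathbf 1 .$$

So if $S_j\ge\bar QLb^2\|g_j\|^2$, then $\alpha_j=1$ and $S_{j+1}\ge\eta_{\min}S_j/2$. By (8) and induction on $j$, this is the case up to $j=k$ provided that

$$\sigma a\,(\eta_{\min}/2)^m\eta_{\min}^{N_m}\ge\bar QLb^2(2L/\mu)^2\Lambda^{2m}\rho^{2N_m}.$$

Since $\eta_{\min}>\rho^2$, the inequality holds whenever $N_m/m$ is large enough. ∎

## 3 Termination analysis

**Definition 1** Let $x^*$ be stationary and put $E=N_C(x^*)^\perp$. We call $x^*$ *regular* if:

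- (R1) $C$ coincides with a polyhedron in a neighborhood of $x^*$;
- (R2) every multiplier $w$ of $x^*$ satisfies $-\nabla F_w(x^*)\in\operatorname{ri}N_C(x^*)$ and $\nabla^2F_w(x^*)\succeq\mu I$;
- (R3) $JF(x^*)$ is injective on $E$.

At an interior point of $C$ we have $E=\mathbb R^n$, and only the Hessian and rank conditions remain. In general, (R3) forces $r>\dim E$. The number of objectives must therefore exceed the dimension of the active face, which may be much smaller than $n$.

In this section Assumption S holds. We first reduce to the unconstrained case by the identification argument of [3].

**Lemma 4** *Suppose that Algorithm 2.1 does not stop and that $x^*$ is an accumulation point of $\{x^k\}$. Then $x^*$ is stationary and $\lim C^k=F(x^*)$.*

*If $x^*$ is regular, then $x^k\to x^*$ and all accumulation points of $\{w^k\}$ are multipliers of $x^*$. Moreover, from some index on, the iterates lie in $x^*+E$ and follow the unconstrained iteration for the restriction of $F$ to that space, with the same weights $w^k$.*

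*Proof* The sequence $\{C^k\}$ is nonincreasing and bounded below by $F(x^*)$. By Lemma 1(b), $v^k\to0$ and $C^k-F(x^k)\to0$. Hence $F(x^k)$ and $C^k$ tend to $F(x^*)$. Passing to the limit in (5) shows that every accumulation point of $\{w^k\}$, along a subsequence on which $x^k\to x^*$, is a multiplier of $x^*$.

Let $x^*$ be regular, with multiplier $w$. By (R2), it is a strict local minimizer of $F_w$ on $C$. All accumulation points have the value $F(x^*)$, so $x^*$ is isolated among them. Since $x^{k+1}-x^k\to0$, the whole sequence converges.

By (R1), there is a relatively open ball $U$ of $x^*+E$, centered at $x^*$ and contained in $C$, on which the normal cone is constant. The set $U+\operatorname{ri}N_C(x^*)$ is open in $\mathbb R^n$, and on it $P_C$ agrees with the projection onto $x^*+E$. By (R2), this set contains $x^k-\beta_k\nabla F_{w^k}(x^k)$ for all large $k$. Thus $x^k+v^k\in U$ for all large $k$.

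The next short iteration has $\alpha_k=1$ and puts the iterate in $U$, where all later iterates remain by convexity. From then on, $v^k$ minimizes the convex function in (2) over the relatively open set $U-x^k$, and hence over $E$. By (5), it equals $-\beta_kP_E\nabla F_{w^k}(x^k)$. ∎

We argue by contradiction. Until the end of the proof of Theorem 1, suppose that an infinite run has a regular accumulation point $x^*$. The space $E$ is nonzero, since otherwise $x^k=x^*$ for some $k$ and the algorithm stops.

We restrict $F$ to $x^*+E$ and consider only large $k$. We may then assume that $C=\mathbb R^n$, that $x^*=0$, and that $A=JF(0)$ is injective. Lemma 3 still applies, because its proof involves only one cycle. Assumption S survives a small decrease of $\mu$. After such a decrease, (R2) and Lemma 4 give

$$\mu I\preceq\nabla^2F_{w^k}\preceq LI\quad\text{on the segment }[0,x^k]. \tag{9}$$

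Put $d_k=\|x^k\|$, which is positive because the run does not stop, and $s_k=\sum_{j\ge k}d_j^2$.

**Lemma 5** *There is $\theta\in(0,1)$ such that $d_k\le c\,\theta^k$.*

*Proof* Put $G^k=C^k-F(0)\ge0$. By (9), $F_{w^k}(x^k)-F_{w^k}(0)\le\|g_k\|^2/(2\mu)$. Using both parts of Lemma 1(b), we obtain

$$\langle w^k,G^{k+1}\rangle\le\langle w^k,G^k\rangle\le\langle w^k,C^k-F(x^k)\rangle+\frac{\|g_k\|^2}{2\mu}\le c\,\langle w^k,G^{k-1}-G^{k+1}\rangle .$$

So for each $k$ some index $i$ satisfies $G_i^{k+1}\le\frac c{c+1}G_i^{k-1}$. No component of $G^k$ increases. Hence $\prod_iG_i^k$ decays geometrically, and so does $\min_iG_i^k$. Finally, $\|g_k\|^2\le c\min_iG_i^k$ by Lemma 1(b), and $d_k\le b\sum_{j\ge k}\|g_j\|$. ∎

The next proposition says that, measured by the distance to its limit, the run behaves like gradient descent on a single strongly convex function.

**Proposition 1** *We have $s_k=o(d_k)$ and $(\mu-o(1))d_k\le\|g_k\|\le Ld_k$. At every iteration $d_{k+1}\le\Lambda d_k$, and at short iterations $d_{k+1}\le(q+o(1))d_k$.*

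*Proof* Lemma 2 gives $\|g_k\|\le Ld_k$, and hence $d_{k+1}\le\Lambda d_k$. Since $x^k=\sum_{j\ge k}t_jg_j$ and $K$ is a convex cone, it also gives $\operatorname{dist}(x^k,K)\le cs_k$.

Write

$$g_k=H_kx^k+\zeta_k,\qquad H_k=\int_0^1\nabla^2F_{w^k}(\tau x^k)\,d\tau,\qquad \zeta_k=A^Tw^k .$$

Then $\|\zeta_k\|\le2Ld_k$, and $\zeta_k^Tu\ge0$ for all $u\in K$. Consequently,

$$\zeta_k^Tx^j\ge-c_1d_ks_k\qquad(j=k,\ k+1). \tag{10}$$

At a short iteration, $x^{k+1}=(I-aH_k)x^k-a\zeta_k$. By (9) and $a\le2/(L+\mu)$, we have $\|I-aH_k\|\le q$. Taking the inner product with $x^{k+1}$ and using (10) yields $d_{k+1}^2\le qd_kd_{k+1}+ac_1d_ks_k$. Therefore

$$d_{k+1}\le qd_k+\sqrt{ac_1d_ks_k}. \tag{11}$$

Take any $\varepsilon>0$ with $q+\sqrt{ac_1\varepsilon}\le1$, and put $\hat d_k=\max\{d_k,s_k/\varepsilon\}$. By (11), $\hat d_{k+1}\le\hat d_k$ at short iterations. At long ones, $\hat d_{k+1}\le\Lambda\hat d_k$. Hence $d_j\le\Lambda^{\ell(j)}\hat d_k$ for $j\ge k$, and

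$$s_k\le\hat d_k\sum_{j\ge k}\Lambda^{\ell(j)}d_j .$$

The last sum tends to zero, by Lemma 5 and $\ell(j)=o(j)$. For large $k$ we therefore have $s_k<\varepsilon\hat d_k$, which forces $\hat d_k=d_k$ and $s_k<\varepsilon d_k$. Since $\varepsilon$ can be arbitrarily small, $s_k=o(d_k)$.

The bound at short iterations now follows from (11). The lower bound on $\|g_k\|$ follows from $g_k^Tx^k\ge\mu d_k^2-c_1d_ks_k$, a consequence of (9) and (10). ∎

We can now prove the main result of this section.

**Theorem 1** *Let Assumption S hold. If Algorithm 2.1 does not stop, then its iterates have no regular accumulation point. In particular, the algorithm stops whenever the set $\{x\in C:F(x)\le F(x^0)\}$ is bounded and all stationary points in it are regular.*

*Proof* We continue with the reduction above. Fix $\rho\in(q,\sqrt{\eta_{\min}})$. For large $m$, Proposition 1 shows that every long iteration $j$ of cycle $m$ satisfies

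$$\|g_j\|\le L\Lambda^m\rho^{N_m}d_{k_m}\le(2L/\mu)\Lambda^m\rho^{N_m}\|g_{k_m}\| .$$

By Lemma 3, all these iterations have $t_j=b$. Fix $\omega$ with $1<\omega<b\mu-1$. For large $m$ they satisfy $d_{j+1}\ge b\|g_j\|-d_j\ge\omega d_j$. With $k=k_m+N_m$, we conclude that

$$d_{k+m}\ge\omega^md_k. \tag{12}$$

On the other hand, sum the second inequality of Lemma 2 with weights $t_j$, once over $j\ge k+m$ and once over $k\le j<k+m$. This gives

$$-bL^2s_k\mathbf 1\le Ax^{k+m}\le Ax^k+bL^2s_k\mathbf 1 .$$

Since $s_k=o(d_k)$ and $A$ is injective, $d_{k+m}\le c\,d_k$ with $c$ independent of $m$. This contradicts (12) for large $m$.

For the last assertion, note that $F(x^k)\le C^k\le F(x^0)$. An infinite run would thus have an accumulation point in the given set, and that point is stationary by Lemma 4. ∎

## 4 The strongly convex case

In this section $C=\mathbb R^n$ and $\kappa=L/\mu$. Let $\mathcal F$ be the class of $C^2$ maps with $\mu I\preceq\nabla^2F_i\preceq LI$ for all $i$. For $F\in\mathcal F$, the stationary points are exactly the Pareto optima. They are the minimizers $x(w)$ of the functions $F_w$, $w\in\Delta$. Quadratic maps are given the topology of their coefficients.

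Part (b) below uses the dimension count behind Whitney's immersion theorem [17]. Linear perturbations of strongly convex problems were used in a similar way in [10], for the case of few objectives.

**Theorem 2** *Let $F\in\mathcal F$ and let Assumption S hold.*

(a) *If $JF$ has rank $n$ at every Pareto optimum, then from every $x^0$ Algorithm 2.1 stops at a Pareto optimum $x$ with $F(x)\le F(x^0)$.*

(b) *If $r\ge2n$, then for almost every $B\in\mathbb R^{r\times n}$ the map $x\mapsto F(x)+Bx$ satisfies the hypothesis of (a).*

*Proof* In (a), the level sets are bounded and all stationary points are regular, so Theorem 1 applies.

For (b), the $r\times n$ matrices of rank less than $n$ form a finite union of manifolds of dimension at most $rn-(r-n+1)$. If $JF(x)+B$ is such a matrix $Z$, then $B=Z-JF(x)$. The exceptional matrices $B$ therefore lie in $C^1$ images of manifolds of dimension at most $rn-r+2n-1<rn$. These images have measure zero. ∎

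The hypothesis of (a) can hold as soon as $r=n+1$. An example is $F_i(x)=\frac12\|x-p_i\|^2$ with points $p_i$ that affinely span $\mathbb R^n$.

### 4.1 The memory and the steplengths

If $\sigma\le1/(\kappa+1)$, Assumption S permits $a=2/(L+\mu)$. Its condition on a constant $\eta$ then reads

$$M>\frac{(\kappa+1)^2}{4\kappa}=\frac\kappa4+\frac12+\frac1{4\kappa}.$$

Part (a) of the next theorem shows that termination can fail when

$$M<\frac{\kappa^2}{4(\kappa-1)}=\frac\kappa4+\frac14+\frac1{4(\kappa-1)} .$$

**Theorem 3** *Let $n\ge2$, $r\ge3$ and $\sigma\in(0,1)$. In each of the following cases there is a nonempty open set of pairs $(F,x^0)$, with $F\in\mathcal F$ quadratic, for which Algorithm 2.1 never stops.*

(a) *$\kappa>2$ and $\eta_{\max}<(1-2/\kappa)^2$, with arbitrary steplengths.*

(b) *$\kappa>\max\{400,\,8/(1-\sigma)\}$ and $\beta_k$ is constant, with arbitrary $\eta_k\in[0,1]$.*

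(c) *$\beta_{\max}<1/\mu$, with arbitrary $\eta_k\in[0,1]$.*

For $r\ge2n$, Theorem 2(b) shows that these open sets contain problems satisfying the rank condition.

*Proof* Choose $\mu<h_1<h_2<h<L_1<L_2<L$ and put $\chi=L_1/h$. Taking $h$ near $\mu$ and $L_1$ near $L$, we arrange the following:

- in case (a), $\chi>2$ and $\eta_{\max}\le(1-2/\chi)^2$;
- in case (b), $\chi\ge\max\{400,8/(1-\sigma)\}$ and $L_1\ge2L/3$;
- in case (c), $h\beta_{\max}<1$.

*The problems.* Let $H=\operatorname{diag}(h_1,h_2,\dots,h_2)$. Take $\varepsilon\in(0,1)$ so small that $H'=(H-\varepsilon L_2I)/(1-\varepsilon)\succ\mu I$, and define

$$F^0_1=(1-\varepsilon)x_2+\tfrac{L_2}2\|x\|^2,\qquad F^0_2=-\varepsilon x_2+\tfrac12x^TH'x,\qquad F^0_i=x_1+\tfrac12x^THx\quad(i\ge3).$$

For a quadratic $F$ near $F^0$, let $\hat g(x)$ be the point of least norm on the line through $\nabla F_1(x)$ and $\nabla F_2(x)$. It is smooth in $(F,x)$ near $(F^0,0)$ and is orthogonal to $\nabla F_1(x)-\nabla F_2(x)$. At $(F^0,0)$ this difference is $e_2$, the point $\hat g$ is zero, and its weights are $(\varepsilon,1-\varepsilon)$. Since $\varepsilon F_1^0+(1-\varepsilon)F_2^0=\frac12x^THx$, the Jacobian of $\hat g$ there is $H(I-e_2e_2^T)$.

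Fix $0<\xi\le\min\{h_1-\mu,\ (h_2-h_1)/3,\ h-h_2\}$. By continuity, there are a ball $U$ centered at $0$ and a neighborhood of $F^0$ on which the following hold:

- $L_1I\prec\nabla^2F_1\prec LI$, and $\mu I\prec\nabla^2F_i\prec hI$ for $i\ge2$;
- $\hat g(x)$ is a convex combination of $\nabla F_1(x)$ and $\nabla F_2(x)$, with $\|\hat g(x)\|\le\frac14$;
- $\|\nabla F_i(x)-e_1\|\le\frac14$ for $i\ge3$;
- $\|J\hat g(x)-H(I-e_2e_2^T)\|\le\xi/2$ and $|e_2^T\hat g(x)|\le\xi\|\hat g(x)\|/(2h)$.

By the last item, whenever $x$ and $x^+=x-t\hat g(x)$ lie in $U$,

$$\|\hat g(x^+)-(I-tH)\hat g(x)\|\le t\xi\|\hat g(x)\|. \tag{13}$$

*An invariant cone.* Let $\Gamma=\{u\ne0:\|(u_2,\dots,u_n)\|\le u_1\}$. Suppose that $x\in U$ and $u=\hat g(x)\in\Gamma$. For $i\ge3$,

$$\nabla F_i(x)^Tu\ge(1/\sqrt2-1/4)\|u\|\ge\|u\|^2 .$$

So $g(x)=u\ne0$ by (7).

Suppose also that $th<1$ and $x^+\in U$, and put $u^+=\hat g(x^+)$. By (13), the first coordinate of $u^+$ is at least $(1-th_1-\sqrt2t\xi)u_1$. The remaining coordinates have norm at most $(1-th_2+\sqrt2t\xi)u_1$. The choice of $\xi$ and (13) give

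$$u^+\in\Gamma,\qquad(1-th)\|u\|\le\|u^+\|\le(1-t\mu)\|u\|. \tag{14}$$

Consider the pairs $(F,x^0)$ for which $\hat g(x^0)$ is interior to $\Gamma$ and $\|x^0\|+2\|\hat g(x^0)\|/\mu$ is less than the radius of $U$. They form an open set, which contains $(F^0,se_1)$ for small $s>0$.

As long as $t_kh<1$, the upper bound in (14) shows that the path traveled so far has length at most $\|g_0\|/\mu$. The next step is no longer than this, so it also stays in $U$. By induction, the run is infinite provided that

$$t_kh<1\quad\text{for all }k. \tag{15}$$

This proves (c). It also proves (b) when the constant steplength $\beta$ satisfies $\beta h<1$.

*The slack of the first objective.* Put

$$R_k=\frac{L_1\,(C_1^k-F_1(x^k))}{\|g_k\|^2},\qquad y_k=L_1t_k .$$

Then $R_0=0$, and (15) reads $y_k<\chi$. Suppose that (15) holds before iteration $k$. Then $\nabla F_1(x^k)^Tg_k=\|g_k\|^2$, so (3) and $\nabla^2F_1\succ L_1I$ give

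$$0\le\frac{L_1(C_1^k-F_1(x^{k+1}))}{\|g_k\|^2}\le R_k+y_k-\frac{y_k^2}2. \tag{16}$$

If also $y_k<\chi$, then (6) and (14) give

$$R_{k+1}\le\eta_{\max}\,\frac{R_k+y_k-y_k^2/2}{(1-y_k/\chi)^2}. \tag{17}$$

In case (a), put $p=1-2/\chi$ and $R^*=(\chi-2)/2$. If $R_k\le R^*$, then (16) yields $y_k\le1+\sqrt{\chi-1}<\chi$. The identity

$$R^*\Big(1-\frac y\chi\Big)^2-p^2\Big(R^*+y-\frac{y^2}2\Big)=\frac p2\Big(1-\frac1\chi\Big)(y-2)^2,$$

together with $\eta_{\max}\le p^2$ and (17), shows that $R_{k+1}\le R^*$. Thus (15) holds by induction.

In case (b) with $\beta h\ge1$, suppose that $R_k\le24$. Then $y_k\le8$ by (16), so $t_kh\le8/\chi<1\le\beta h$. The trial step $2t_k$ was therefore tested and rejected.

Since $2t_kh\le2(1-\sigma)$, Lemma 1(a), with $h$ in place of $L$, shows that no objective with $i\ge2$ caused the rejection. Hence $F_1$ did. This implies $C_1^k-F_1(x^k)<2Lt_k^2\|g_k\|^2$, and so $R_k<3y_k^2$. Consequently,

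$$y_k-y_k^2/2\le1-y_k^2/4\le1-R_k/12 .$$

By (17), $R_{k+1}\le23/0.98^2<24$. Again (15) holds by induction. ∎

### 4.2 The number of objectives

The proof of part (a) below adapts the argument on preimages of null sets used by Musat and Boumal [14] for scalar gradient descent.

**Theorem 4**

(a) *Let $r\le n$ and $F\in\mathcal F$. For almost every pair $(a,b)$, the following holds: from almost every $x^0$, every run with $\beta_k\in\{a,b\}$ is infinite.*

(b) *Let $2\le n\le r<2n$. Let Assumption S hold with $N_m\ge\nu m$ for all $m$, where $\nu$ is given by Lemma 3 for $\rho=q$. There is a nonempty open set of quadratic maps in $\mathcal F$, each of which has a starting point from which Algorithm 2.1 never stops.*

*Proof* (a) By strong convexity, $w\mapsto x(w)$ is Lipschitz on $\Delta$. Since $r-1<n$, the Pareto set has measure zero.

For each $x$, write $g(x)$ as a convex combination of gradients with minimal support $\mathcal I$. These gradients are affinely independent, and $g(x)$ is the point $g_{\mathcal I}(x)$ of least norm in their affine hull. The map $g_{\mathcal I}$ is $C^1$ on the open set where they are affinely independent.

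For fixed $x$, the matrix $I-tJg_{\mathcal I}(x)$ is singular for at most $n$ values of $t$. By Fubini's theorem, for almost every $t$ it is nonsingular at almost every $x$, for each $\mathcal I$. For such $t$, the inverse function theorem shows that preimages of null sets under $x\mapsto x-tg(x)$ are null.

For almost every $(a,b)$, this applies to all the steps $2^{-j}a$ and $2^{-j}b$. A run that stops has reached the Pareto set through one of countably many finite compositions of these maps. Its starting point therefore lies in a null set.

(b) Choose $h$ and $\varepsilon>0$ with $[h-2\varepsilon,h+2\varepsilon]\subset(\mu,\min\{L,1/a\})$. Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$, and let $p_1,\dots,p_n$ be the vertices of a simplex of $\mathbb R^{n-1}$ with $0$ in its interior. Define

$$F^0_i=p_i^Ty+\tfrac h2\|x\|^2\quad(i\le n),\qquad F^0_{n+j}=\tfrac\varepsilon2zy_j+\tfrac h2\|x\|^2\quad(1\le j\le r-n).$$

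The map $(x,u)\mapsto JF^0(x)(u,1)$, with $u\in\mathbb R^{n-1}$, vanishes at the origin. Its derivative there has components $p_i^Tu+hz$ and $\frac\varepsilon2y_j+hz$, so it is surjective.

By the implicit function theorem, every quadratic $F$ near $F^0$ has a point $\bar x$ near $0$ and a unit vector $e$ near $e_n$ with $JF(\bar x)e=0$. For $F$ close enough to $F^0$, the convex hull of the gradients at $\bar x$ is a neighborhood of $0$ in $e^\perp$, and $\|\nabla^2F_i-hI\|<\varepsilon$ for all $i$.

Fix such an $F$ and move $\bar x$ to the origin. From now on write $x=y+ze$ with $y\perp e$, and let $P$ be the projection onto $e^\perp$. The cone of Lemma 2 is $K=\mathbb Re$. Moreover, $e^Tg(x)=e^T\nabla^2F_w\,x$ for some $w\in\Delta$. Hence, for $\|y\|\le|z|$,

$$\|Pg(x)\|\le cz^2,\qquad e^Tg(x)=\lambda z\ \text{ for some }\lambda\in(\mu,\min\{L,1/a\}). \tag{18}$$

Let $\pi$ be the continuous map that keeps $z$ and projects $y$ onto the ball of radius $|z|$ in $e^\perp$. Consider the auxiliary recursion

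$$x^{k+1}=x^k-\beta_kg(\pi x^k),\qquad z_0>0 .$$

By (18), $0<|z_{k+1}|\le q|z_k|$ at short iterations, and $0<|z_{k+1}|\le\Lambda|z_k|$ at long ones. Thus $|z_j|\le\Lambda^{\ell(j)}|z_k|$ for $j\ge k$, and $|z_j|\le\Lambda^{\ell(j)}q^{j-\ell(j)}z_0$. If $z_0$ is small enough, then for all $k$ and all $y^0$,

$$\sum_{j\ge k}\beta_j\|Pg(\pi x^j)\|\le bc\,|z_k|\,z_0\sum_{j\ge0}\Lambda^{2\ell(j)}q^{j-\ell(j)}\le|z_k| . \tag{19}$$

The series $\sum_{j\ge0}\beta_jPg(\pi x^j)$ converges uniformly in $y^0$. It therefore defines a continuous map of the ball $\|y^0\|\le z_0$ into itself, which has a fixed point by Brouwer's theorem. For this $y^0$ we have $y^k=\sum_{j\ge k}\beta_jPg(\pi x^j)$, so $\|y^k\|\le|z_k|$ by (19). Hence $\pi x^k=x^k$ for all $k$, and

$$x^{k+1}=x^k-\beta_kg(x^k),\qquad 0<\mu|z_k|\le\|g(x^k)\|\le\sqrt2L|z_k| .$$

These bounds imply (8) with $\rho=q$ in every cycle. By Lemmas 1(a) and 3 and induction on $k$, Algorithm 2.1 started at $x^0$ takes $\alpha_k=1$ at every iteration and generates this infinite sequence. ∎

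## 5 Conclusions

The variable steplength and the averaged line search of [5] can together turn convergence into exact termination. For generic strongly convex unconstrained problems with at least twice as many objectives as variables, a fixed schedule reaches the Pareto set from every starting point. For $n\ge2$, $\kappa>2$ and $\sigma\le1/(\kappa+1)$, the memory needed is $\kappa/4+O(1)$, located in an interval shorter than $1/4$. For ill-conditioned problems, neither ingredient suffices alone.

Our results assume exact arithmetic and known bounds $\mu$ and $L$, and they do not bound the number of iterations. Such a bound is the first question left open. The second concerns the range $n<r<2n$. There, Theorem 2(a) gives termination under the rank condition, while Theorem 4(b) gives infinite runs that persist under perturbation of the problem. We do not know whether, for generic problems in this range, the starting points of infinite runs form a null set.
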